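\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{The sharp constant $\pi/2$ for the multivariate spectral HS--PRP method on strongly monotone equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how much asymmetry of the Jacobian the multivariate spectral HS--PRP method of Mohammad can tolerate. Let $\mu$ be the smallest eigenvalue of the symmetric part of the Jacobian and $\nu$ the norm of its skew-symmetric part. If the system is continuously differentiable, the level set is bounded and $\nu<\frac{\pi}{2}\mu$ on it, then the residual tends to zero for every sufficiently small lower safeguard. The constant cannot be increased. For each $\gamma>\pi/2$ we construct a strongly monotone linear system with $\nu<\gamma\mu$ on which, for every sufficiently small lower safeguard, the iterates converge to a non-solution from an open set of initial points. We also give a strongly monotone $5\times5$ integer system on which the method, with its published parameters and in exact arithmetic, reduces the residual by less than $0.2\%$ in $10^{18}$ iterations.
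\end{abstract}

\noindent\textbf{Keywords}: Nonlinear equations, derivative-free methods, multivariate spectral method, strong monotonicity, global convergence, counterexample

\medskip
\noindent\textbf{Mathematics Subject Classification}: 65H10, 65K05, 90C56.

\section{Introduction}
This paper concerns the system of equations
\begin{equation}\label{prob}
F(x)=0,
\end{equation}
where $F:\R^n\to\R^n$ has a continuous Jacobian $J$. Spectral residual methods solve \eqref{prob} without derivatives by searching along $\pm F(x_k)$. The convergence theorems of La Cruz, Mart\'inez and Raydan \cite{LMR} and of Cheng and Li \cite{CL} produce a limit point with $\ip{F(x)}{J(x)F(x)}=0$. Such a point solves \eqref{prob} whenever the symmetric part of $J(x)$ is positive definite, however large the skew-symmetric part is. Grapiglia and Chorobura \cite{GC} gave variants that need $O(|\log\epsilon|)$ evaluations on strongly monotone problems, and Meli et al.\ \cite{MMPS} related spectral steplengths to the spectrum of averaged Jacobians.

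Multivariate spectral methods, introduced by Han, Yu and Guan \cite{HYG}, use a separate secant quotient for each coordinate. For monotone equations they have been globalized by a projection step \cite{YNM,M18}. Mohammad \cite{M22} combined them instead with the line search of \cite{CL} and a hybrid of the Hestenes--Stiefel (HS) and Polak--Ribi\`ere--Polyak (PRP) parameters. The quotients are clipped to an interval $[\ell,u]$, and their reciprocals form a diagonal matrix $B_k$. For a solvable system with a bounded level set and a Lipschitz Jacobian, \cite[Theorem 3.5]{M22} states that
\begin{equation}\label{alt}
\liminf_{k\to\infty}\|F(x_k)\|=0\qquad\text{or}\qquad
\liminf_{k\to\infty}\ip{J(x_k)^TF(x_k)}{B_kF(x_k)}=0 .
\end{equation}
The argument used for scalar methods does not remove the second alternative. If $J$ is not diagonal and $u/\ell$ is large enough, then the symmetric part of $JB$ is indefinite for some admissible $B$. The experiments in \cite{M22} use $u/\ell=10^{20}$.

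Cycling examples are known for the PRP method on nonconvex functions \cite{Powell} and for the Barzilai--Borwein method without a line search \cite{BDH}. They involve neither coordinatewise quotients nor the present line search. We know of no earlier work that decides whether the method of \cite{M22} can fail on a strongly monotone problem.

Our aim is to find how far \eqref{alt} can be improved. For a square matrix $A$ put
\[
\mu(A)=\lambda_{\min}\bigl(\tfrac12(A+A^T)\bigr),\qquad \nu(A)=\bigl\|\tfrac12(A-A^T)\bigr\| .
\]
Theorem \ref{thm:pos} shows that $F(x_k)\to0$ if the level set is bounded, $\nu(J)<\frac\pi2\mu(J)$ on it, and $\ell$ is below an explicit bound. Our main result, Theorem \ref{thm:neg}, shows that this is false for every larger constant, even for linear $F$, arbitrarily small $\ell$ and arbitrary $u\ge1$. The dimension of the examples grows as the constant approaches $\pi/2$, and we do not control their condition number.

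Section 2 recalls the algorithm, and Section 3 proves convergence below the threshold. Section 4 constructs the counterexamples above it. Section 5 gives a test problem for the published parameters, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors and $v^i$ for the components of $v$. Inequalities between vectors are componentwise. The merit function is $f(x)=\frac12\|F(x)\|^2$, and $F_k=F(x_k)$, $f_k=f(x_k)$.

\section{Algorithm}
In this section we recall the method \texttt{hybrid+} of \cite{M22}. Let $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $\Pi(t)=\max\{\min\{t,u\},\ell\}$. The directions are
\begin{equation}\label{dir}
d_0=-F_0,\qquad d_k=-B_kF_k+\beta_kd_{k-1}\quad(k\ge1),
\end{equation}
where $B_k=\operatorname{diag}(1/b_k^1,\dots,1/b_k^n)$ and
\begin{equation}\label{par}
b_k^i=\begin{cases}\Pi(y_{k-1}^i/s_{k-1}^i),& s_{k-1}^i\neq0,\\ 1,& s_{k-1}^i=0,\end{cases}
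\qquad
\beta_k=\frac{\max\{0,\ip{F_k}{y_{k-1}}\}}{\max\{\ip{d_{k-1}}{y_{k-1}},\|F_{k-1}\|^2\}} .
\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (\texttt{hybrid+} with zero tolerance).
\begin{description}
\item[Input.] A point $x_0$, numbers $\rho,\sigma,\eta_{\max}\in(0,1)$, safeguards $0<\ell<1\le u$, and numbers $\tau_k>0$ with $\tau=\sum_k\tau_k<\infty$. Put $C_0=f_0$, $Q_0=1$, $k=0$.
\item[Step 1.] Stop if $F_k=0$. Otherwise compute $d_k$ from \eqref{dir}--\eqref{par}.
\item[Step 2.] For $\lambda=1,\rho,\rho^2,\dots$ test first $x=x_k+\lambda d_k$ and then $x=x_k-\lambda d_k$ in
\begin{equation}\label{ls}
f(x)\le C_k+\tau_k-\sigma\lambda^2\|d_k\|^2 .
\end{equation}
Let $x_{k+1}$ be the first point that passes, and $\lambda_k$ its steplength.
\item[Step 3.] Choose $\eta_k\in[0,\eta_{\max}]$. Put $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=\bigl(\eta_kQ_k(C_k+\tau_k)+f_{k+1}\bigr)/Q_{k+1}$. Increase $k$ and return to Step 1.
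\end{description}

\begin{remark}
As in the definition of $b_k^i$ in \cite{M22}, the vector $s_k$ is the actual displacement, whichever sign is accepted in Step 2. All statements below refer to exact arithmetic.
\end{remark}

\begin{remark}\label{rem:scale}
Let $F$ be affine and $R>0$. If $F_0$ is multiplied by $R$ and every $\tau_k$ by $R^2$, then $B_k$, $\beta_k$, $\lambda_k$ and the accepted signs do not change, and every $F_k$ is multiplied by $R$.
\end{remark}

The following facts are standard for this line search \cite{CL,M22}.

\begin{lemma}\label{lem:basic}
Algorithm 1 is well defined, and
\[
f_k\le C_k\le f_0+\tau,\qquad \sigma(1-\eta_{\max})\sum_k\|s_k\|^2\le f_0+\tau .
\]
If it does not stop, then $\{f_k\}$ converges.
\end{lemma}
\begin{proof}
If $f_k\le C_k$, then \eqref{ls} holds for small $\lambda$ because $\tau_k>0$. The number $C_{k+1}$ is a convex combination of $C_k+\tau_k$ and $f_{k+1}$, with weight $1/Q_{k+1}\ge1-\eta_{\max}$ on the latter. Hence
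\[
0\le f_{k+1}\le C_{k+1}\le C_k+\tau_k-\sigma(1-\eta_{\max})\|s_k\|^2 .
\]
This gives both bounds and the convergence of $\{C_k\}$. The sequence $f_{k+1}=C_k+\tau_k-Q_{k+1}(C_k+\tau_k-C_{k+1})$ has the same limit.
\end{proof}

\section{Convergence Analysis}
We use two assumptions in this section.

\begin{assumption}\label{as1}
$F$ is continuously differentiable and $\Theta=\{x: f(x)\le f_0+\tau\}$ is bounded.
\end{assumption}

\begin{assumption}\label{as2}
For every $x\in\Theta$,
\begin{equation}\label{cond}
\mu(J(x))>\frac2\pi\,\nu(J(x))+\ell\Bigl(1+\frac{\|J(x)\|}{u}\Bigr).
\end{equation}
\end{assumption}

If Assumption \ref{as1} holds and $\nu(J)<\frac\pi2\mu(J)$ on $\Theta$, then by compactness \eqref{cond} holds for all small $\ell$ and all $u\ge1$. We first describe the limiting directions of a run that fails.

\begin{lemma}\label{lem:limit}
Let Assumption \ref{as1} hold and suppose that $\lim f_k>0$. Then there are $\bar x\in\Theta$ with $\bar F=F(\bar x)\ne0$ and numbers $\bar b_j^i\in[\ell,u]$, $j\ge0$, with the following property. For $J=J(\bar x)$, the vectors $v_j$ with components $v_j^i=\ell\bar F^i/\bar b_j^i$ satisfy
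\begin{equation}\label{limit}
\ip{\bar F}{Jv_j}=0,\qquad \bar b_{j+1}^i=\Pi\bigl((Jv_j)^i/v_j^i\bigr)\quad\text{whenever }\bar F^i\ne0 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}, $x_k\in\Theta$ and $s_k\to0$, so $y_k\to0$. Therefore $0\le\beta_k\le\|F_k\|\|y_{k-1}\|/\|F_{k-1}\|^2\to0$. Since $\|d_k\|\le\|F_k\|/\ell+\beta_k\|d_{k-1}\|$, the directions are bounded and $d_k+B_kF_k\to0$. In particular $\liminf\|d_k\|>0$, and so $\lambda_k\to0$.

For large $k$ both signs were thus rejected at $\lambda=\lambda_k/\rho$, which gives
\[
f(x_k\pm\lambda d_k)-f_k>-\sigma\lambda^2\|d_k\|^2 .
\]
Divide by $\lambda$. As $\nabla f=J^TF$ is uniformly continuous on bounded sets, we get $\ip{F_k}{J(x_k)d_k}\to0$.

By a diagonal argument choose $k_m\to\infty$ such that $x_{k_m}\to\bar x$ and $b_{k_m+j}^i\to\bar b_j^i$ for all $i,j$. For each $j$ we have $x_{k_m+j}\to\bar x$ and $-\ell d_{k_m+j}\to v_j$, which proves the first equation. Moreover $s_k=\pm\lambda_kd_k$ and $y_k=\pm\lambda_k(J(x_k)d_k+o(1))$ with the same sign. If $\bar F^i\neq0$, then $v_j^i\ne0$, so $y_{k_m+j}^i/s_{k_m+j}^i\to(Jv_j)^i/v_j^i$. The second equation follows because $\Pi$ is continuous.
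\end{proof}

\begin{lemma}\label{lem:key}
The vectors of Lemma \ref{lem:limit} satisfy
\[
\ip{v_j+v_{j+1}}{Jv_j}\le\ell\,(1+\|J\|/u)\,\|v_j\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{limit}, the left side equals $\sum_i(v_j^i+v_{j+1}^i-\bar F^i)(Jv_j)^i$. The terms with $\bar F^i=0$ vanish. For any other $i$ put $t=\ell/\bar b_j^i$, $t'=\ell/\bar b_{j+1}^i$ and $r=(Jv_j)^i/v_j^i$. Then $t,t'\in(0,1]$, and the $i$th term is $(t+t'-1)\,rt\,(\bar F^i)^2$.

If $r\le\ell$, then $t'=1$ and the term equals $r(v_j^i)^2\le\ell(v_j^i)^2$. If $r>\ell$, then $t+t'-1\le tt'$ shows that it is at most
\[
t'r\,(v_j^i)^2=\ell\max\{1,r/u\}\,(v_j^i)^2 .
\]
In both cases it is at most $\ell(v_j^i)^2+(\ell/u)|v_j^i||(Jv_j)^i|$. Sum over $i$ and use the Cauchy--Schwarz inequality.
\end{proof}

All the $v_j$ lie in one orthant. The next lemma uses this fact and is the source of the constant. Passing to the frequency domain after summing a pointwise inequality is a familiar device in absolute stability theory \cite{ZF}.

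\begin{lemma}\label{lem:pi}
Let $S$ be a real skew-symmetric matrix and let $v_0,\dots,v_N\in\R^n$ have pairwise nonnegative inner products. Then
\[
\Bigl|\sum_{j=0}^{N-1}\ip{v_{j+1}}{Sv_j}\Bigr|\le\frac2\pi\,\|S\|\sum_{j=0}^N\|v_j\|^2 .
\]
\end{lemma}
\begin{proof}
Put $z(\theta)=\sum_jv_j\exp(\mathrm{i}j\theta)$. Expanding and using $S^T=-S$, we find
\[
\frac1{2\pi}\int_0^{2\pi}z(\theta)^*Sz(\theta)\sin\theta\,d\theta=-\mathrm{i}\sum_{j=0}^{N-1}\ip{v_{j+1}}{Sv_j}.
\]
The modulus of the left side is at most $\frac{\|S\|}{2\pi}\int_0^{2\pi}\|z(\theta)\|^2|\sin\theta|\,d\theta$. The uniformly convergent series
\[
|\sin\theta|=\frac2\pi-\frac4\pi\sum_{m\ge1}\frac{\cos2m\theta}{4m^2-1}
\]
gives
\[
\frac1{2\pi}\int_0^{2\pi}\|z(\theta)\|^2|\sin\theta|\,d\theta
=\frac2\pi\sum_j\|v_j\|^2-\frac4\pi\sum_{m\ge1}\frac{\sum_{j\le N-2m}\ip{v_j}{v_{j+2m}}}{4m^2-1}.
\]
The last sum is nonnegative.
\end{proof}

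\begin{theorem}\label{thm:pos}
Let Assumptions \ref{as1} and \ref{as2} hold. Then Algorithm 1 either stops at a solution or satisfies $\lim_{k\to\infty}\|F(x_k)\|=0$.
\end{theorem}
\begin{proof}
Otherwise $\lim f_k>0$ by Lemma \ref{lem:basic}, and Lemma \ref{lem:limit} applies. Split $J=H+S$ into its symmetric and skew-symmetric parts, and write $\mu=\mu(J)>0$, $\nu=\nu(J)$ and $\|v\|_H^2=\ip{v}{Hv}$. The $v_j$ have nonnegative inner products, so
\begin{align*}
\ip{v_j+v_{j+1}}{Hv_j}&=\tfrac12\|v_j+v_{j+1}\|_H^2+\tfrac12\|v_j\|_H^2-\tfrac12\|v_{j+1}\|_H^2\\
&\ge\tfrac\mu2\bigl(\|v_j\|^2+\|v_{j+1}\|^2\bigr)+\tfrac12\|v_j\|_H^2-\tfrac12\|v_{j+1}\|_H^2 .
\end{align*}
Also $\ip{v_j+v_{j+1}}{Sv_j}=\ip{v_{j+1}}{Sv_j}$. Sum Lemma \ref{lem:key} over $0\le j<N$ and apply Lemma \ref{lem:pi}. Since $\|v_j\|\le\|\bar F\|$, it follows that
\[
\Bigl(\mu-\frac2\pi\nu-\ell\bigl(1+\|J\|/u\bigr)\Bigr)\sum_{j=0}^N\|v_j\|^2
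\]
is bounded above independently of $N$. This contradicts \eqref{cond}, because $\|v_j\|\ge(\ell/u)\|\bar F\|>0$ for all $j$.
\end{proof}

\begin{corollary}\label{cor}
Let $F$ be continuously differentiable, $L$-Lipschitz and strongly monotone with modulus $\mu$, where $L/\mu<\sqrt{1+\pi^2/4}\approx1.862$. If $\ell(1+L/u)<\mu-\frac2\pi\sqrt{L^2-\mu^2}$, then Algorithm 1 converges to the solution from every $x_0$.
\end{corollary}
\begin{proof}
Let $z$ be a complex unit eigenvector of the skew-symmetric part of $J(x)$ for an eigenvalue of largest modulus. Then $z^*J(x)z$ has real part at least $\mu$, imaginary part $\pm\nu(J(x))$ and modulus at most $L$. Hence $\nu(J(x))\le\sqrt{L^2-\mu^2}$, and \eqref{cond} holds. The inequality $\|F(x)-F(x')\|\ge\mu\|x-x'\|$ shows that $\Theta$ is bounded and that $F_k\to0$ forces $\{x_k\}$ to converge.
\end{proof}

\section{Counterexamples}
In this section we show that $\pi/2$ is optimal. We say that a vector \emph{selects} an index set $N$ if its components are negative on $N$ and positive outside $N$.

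\begin{definition}\label{def}
An $n\times n$ matrix $A$ with $\mu(A)>0$ is \emph{trapping} if there are a vector $w>0$ and sets $N_1,\dots,N_p\subseteq\{1,\dots,n-1\}$, indexed modulo $p$, with the following properties. Here $w_j$ denotes the vector that equals $w$ on $N_j$ and zero elsewhere.
\begin{enumerate}
\item[(i)] The vectors $w_1,\dots,w_p$ are linearly independent, and $A^Tw$ is a multiple of $e_n$.
\item[(ii)] $Aw_j$ selects $N_{j+1}$ for every $j$, and $Aw$ selects $N_1$.
\end{enumerate}
\end{definition}

The mechanism is as follows. By (i), a residual equal to $w$ cannot be reduced without changing $x^n$. By (ii), a step nearly parallel to $w_j$ produces negative quotients exactly on $N_{j+1}$. These are replaced by the small number $\ell$, so the next step is nearly parallel to $w_{j+1}$. The last coordinate is never selected.

\begin{lemma}\label{lem:build}
Let $p$ be an odd prime and $\gamma>p\tan\frac{\pi}{2p}$. There is a trapping matrix $A$ of order $n\le p^2+p+1$ with $\nu(A)<\gamma\mu(A)$.
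\end{lemma}
\begin{proof}
\emph{Step 1: a $p\times p$ model.} Let $T$ be the following multiple of the discrete Hilbert transform:
\[
T_{ij}=\frac1c\sum_{m=1}^{(p-1)/2}\sin\frac{2\pi m(j-i)}p,\qquad
c=\sum_{m=1}^{(p-1)/2}\sin\frac{2\pi m}p=\frac12\cot\frac\pi{2p}.
\]
It is a skew-symmetric circulant with eigenvalues $0$ and $\pm\mathrm{i}p/(2c)$, so $\|T\|=p\tan\frac\pi{2p}$. Multiplication by a nonzero residue permutes the pairs $\{m,-m\}$ modulo $p$, which gives $|T_{ij}|\le1$. Thus $G=I+T$ satisfies
\[
G_{jj}=1,\qquad G_{j+1,j}=-1,\qquad |G_{ij}|\le1 .
\]
Fix $\mu_0\in(0,1)$ with $\|T\|<\gamma\mu_0$.

\emph{Step 2: the coordinates.} For $0<t<1$ let
\[
P_j(t)=\{i:G_{ij}>t\},\qquad M_j(t)=\{i:G_{ij}<-t\}.
\]
Let $\Omega$ consist of these sets and all singletons in $\{1,\dots,p\}$. Each $j$ contributes at most $p$ sets $P_j(t)$ and $M_j(t)$ in total, so $|\Omega|\le p^2+p$. We work in $\R^\Omega$.

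Let $\hat w^\omega=1$ if $\omega$ is a singleton and $\hat w^\omega=\epsilon>0$ otherwise. Put $N_j=\{\omega\in\Omega:j\in\omega\}$, let $\hat w_j$ equal $\hat w$ on $N_j$ and zero elsewhere, and let $W=[\hat w_1,\dots,\hat w_p]$. Then $W^TW\succeq I$, and $W^TW\to I$ as $\epsilon\to0$. Fix $\epsilon$ so that $I-\mu_0W^TW\succ0$. Define $Y=[\hat y_1,\dots,\hat y_p]$ by
\[
\hat y_j=\int_0^1\Bigl(\frac{e_{P_j(t)}}{\hat w^{P_j(t)}}-\frac{e_{M_j(t)}}{\hat w^{M_j(t)}}\Bigr)dt .
\]
Then $\ip{\hat w}{\hat y_j}=0$ and
\[
\ip{\hat w_i}{\hat y_j}=\int_0^1\bigl(\mathbf 1_{\{G_{ij}>t\}}-\mathbf 1_{\{G_{ij}<-t\}}\bigr)dt=G_{ij}.
\]
The index $j+1$ belongs to every $M_j(t)$ and to no $P_j(t)$. Hence $\hat y_j\le0$ on $N_{j+1}$ and $\hat y_j\ge0$ elsewhere.

\emph{Step 3: interpolation.} Let $W^+=(W^TW)^{-1}W^T$, so that $\|W^+\|\le1$. The matrix $S=(W^+)^TTW^+$ is skew-symmetric, with $\|S\|\le\|T\|$ and $W^TSW=T$. For $E=Y-SW-\mu_0W$ we have $W^TE=I-\mu_0W^TW\succ0$. We use the block form of the symmetric rank-one update and put
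\[
\hat A=\mu_0I+E(W^TE)^{-1}E^T+S .
\]
Then $\hat AW=Y$, $\mu(\hat A)\ge\mu_0$ and $\nu(\hat A)\le\|T\|$.

Choose vectors $\zeta_j$ that select $N_{j+1}$ and have $\ip{\hat w}{\zeta_j}<0$. Add to $\hat A$ a small positive multiple of $[\zeta_1,\dots,\zeta_p]W^+$, and keep the name $\hat A$. Now $\hat A\hat w_j$ selects $N_{j+1}$, $\ip{\hat w}{\hat A\hat w_j}<0$, and still $\nu(\hat A)<\gamma\min\{\mu(\hat A),1\}$.

\emph{Step 4: the last coordinate.} For $K>0$ put
\[
A=\begin{pmatrix}\hat A&(\zeta_p-\hat A\hat w)/K\\ -\hat w^T\hat A/K&1\end{pmatrix},\qquad
w=\begin{pmatrix}\hat w\\K\end{pmatrix}.
\]
All components of $A^Tw$ except the last vanish, and
\[
Aw_j=\begin{pmatrix}\hat A\hat w_j\\-\ip{\hat w}{\hat A\hat w_j}/K\end{pmatrix},\qquad
Aw=\begin{pmatrix}\zeta_p\\K-\ip{\hat w}{\hat A\hat w}/K\end{pmatrix}.
\]
As $K\to\infty$, $A$ tends to $\operatorname{diag}(\hat A,1)$. For large $K$ it is therefore trapping and satisfies $\nu(A)<\gamma\mu(A)$.
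\end{proof}

The last coordinate does move slightly at every iteration. The main task in the next lemma is to show that these movements do not accumulate, although Lemma \ref{lem:basic} bounds only the sum of the squared steps.

\begin{lemma}\label{lem:trap}
Let $A$ be trapping and fix $\rho,\sigma,\eta_{\max}$. The following holds for every sufficiently small $\kappa>0$. If
\[
F(x)=\kappa Ax,\qquad \ell\le\kappa^2,\qquad u\ge1,\qquad \tau\le\kappa,\qquad \|F_0-w\|\le\kappa,
\]
then the iterates of Algorithm 1 converge, and $\sup_k\|F_k-w\|=O(\kappa^{1/2})$. The bound on $\kappa$ and the implied constant depend only on the data of Definition \ref{def} and on $\rho,\sigma,\eta_{\max}$.
\end{lemma}
\begin{proof}
All implied constants below depend only on these quantities. We use the norm $\|z\|_\kappa=\|z\|+|z^n|/\kappa$. Since $A^Tw$ is a multiple of $e_n$,
\begin{equation}\label{pair}
|\ip{r}{Az}|=O(\|r-w\|+\kappa)\,\|z\|_\kappa\qquad(r,z\in\R^n).
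\end{equation}

\emph{Step 1: the cycle for a frozen residual.} Fix closed balls $V_j$ centered at $w_j$, independent of $\kappa$, on which each $(Av)^i$ has the sign of $(Aw_j)^i$ and at least half its modulus. For $v\in V_j$ let $D_j(v)$ be the diagonal matrix whose $i$th entry is
\[
1\quad(i\in N_{j+1}),\qquad \max\Bigl\{\frac{\ell v^i}{\kappa(Av)^i},\frac\ell u\Bigr\}\quad(i\notin N_{j+1}).
\]
The entries outside $N_{j+1}$, including the last one, are $O(\kappa)$ and have Lipschitz constant $O(\kappa)$ in $v$. If $v>0$, the $i$th entry equals $\ell/\Pi(\kappa(Av)^i/v^i)$ for every $i$.

Let $U=\{r:\|r-w\|\le\kappa^{1/4}\}$. For $r,r'\in U$ and $v,v'\in V_j$ we have $D_j(v)r=w_{j+1}+O(\kappa^{1/4})$, $\|D_j(v)r\|_\kappa=O(1)$ and
\begin{equation}\label{lip}
\begin{aligned}
\|D_j(v)r-D_j(v')r'\|&=O(\|r-r'\|+\kappa\|v-v'\|),\\
\|D_j(v)r-D_j(v')r'\|_\kappa&=O(\|r-r'\|+\|v-v'\|).
\end{aligned}
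\end{equation}
By the contraction principle on $V_1\times\dots\times V_p$, there are unique $z_j(r)\in V_j$ with $z_{j+1}(r)=D_j(z_j(r))r$ for all $j$ modulo $p$. The preceding estimates give
\begin{equation}\label{zj}
z_j(r)=w_j+O(\kappa^{1/4}),\qquad \|z_j(r)\|_\kappa=O(1),\qquad \|z_j(r)-z_j(r')\|_\kappa=O(\|r-r'\|).
\end{equation}

\emph{Step 2: residuals at which all slopes vanish.} Put
\[
Z(r)=[z_1(r),\dots,z_p(r)],\qquad h(r)=Z(r)^TA^Tr,\qquad Y=[Aw_1,\dots,Aw_p],\qquad \Gamma=Y^TY\succ0 .
\]
By \eqref{pair} and \eqref{zj}, $h(r)=O(\|r-w\|+\kappa)$ on $U$. Writing $h(r)-h(r')=Z(r)^TA^T(r-r')+(Z(r)-Z(r'))^TA^Tr'$, we also get
\begin{equation}\label{lin}
h(r)-h(r')=Y^T(r-r')+O(\kappa^{1/4}\|r-r'\|)\qquad(r,r'\in U).
\end{equation}
Suppose that $\|r-w\|\le\kappa^{1/3}$, and consider the map
\[
c\mapsto c+\Gamma^{-1}h\bigl(r-AZ(r)c\bigr)\qquad\text{on the ball }\|c\|\le2\|\Gamma^{-1}h(r)\| .
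\]
The radius is $O(\kappa^{1/3})$, so the argument of $h$ stays in $U$. By \eqref{zj} and \eqref{lin} the map has Lipschitz constant $O(\kappa^{1/4})\le\frac12$, and hence it sends the ball into itself. Its fixed point $c(r)$ satisfies
\begin{equation}\label{corr}
h\bigl(r-AZ(r)c(r)\bigr)=0,\qquad \|c(r)\|=O(\|h(r)\|).
\end{equation}

\emph{Step 3: the actual directions.} Put $v_k=-\ell d_k$ and write $s_k=-(\alpha_k/\kappa)v_k$, so that
\[
|\alpha_k|=\kappa\lambda_k/\ell,\qquad F_{k+1}=F_k-\alpha_kAv_k .
\]
Since $F_1=F_0\mp\lambda_0\kappa AF_0$, we have $F_1=w+O(\kappa)$. We argue by induction and assume, for some $m\ge1$, that
\begin{equation}\label{ind}
\|F_k-w\|\le\kappa^{1/3}\qquad(0\le k\le m).
\end{equation}
No constant below depends on $m$.

For $1\le k\le m$ we have $F_k>0$ and $0\le\beta_k=O(\|y_{k-1}\|)=O(\kappa^{1/3})$. The quotients of the first step are $\kappa(AF_0)^i/F_0^i$, and $v_0=\ell F_0>0$. As $Aw$ selects $N_1$, we obtain $v_1>0$ and $v_1=w_1+O(\kappa)$. If $1\le k<m$, $v_k>0$ and $v_k\in V_k$, then $y_k^i/s_k^i=\kappa(Av_k)^i/v_k^i$, and so
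\begin{equation}\label{rec}
v_{k+1}=D_k(v_k)F_{k+1}+\beta_{k+1}v_k .
\end{equation}
Thus $v_{k+1}>0$, $v_{k+1}\in V_{k+1}$ and $\|v_{k+1}\|_\kappa\le O(1)+\frac12\|v_k\|_\kappa$. Consequently $v_k\in V_k$ and $\|v_k\|_\kappa=O(1)$ for $1\le k\le m$. The balls $V_j$ do not contain $0$, so Lemma \ref{lem:basic} gives
\begin{equation}\label{alpha}
\sum_{k=1}^m\alpha_k^2=O(\kappa^2).
\end{equation}

Let $\delta_k=v_k-z_k(F_k)$. For $1\le k<m$ we have $\beta_{k+1}=O(|\alpha_k|)$ and $\|v_k-z_k(F_{k+1})\|\le\|\delta_k\|+O(|\alpha_k|)$. By \eqref{lip} and \eqref{rec},
\[
\|\delta_{k+1}\|=O(\kappa\|\delta_k\|+|\alpha_k|),\qquad \|\delta_{k+1}\|_\kappa=O(\|\delta_k\|+|\alpha_k|).
\]
We square and sum these bounds, the first one first. Since $\|\delta_1\|_\kappa=O(1)$, this yields
\begin{equation}\label{delta}
\sum_{k=1}^m\|\delta_k\|_\kappa^2=O(1).
\end{equation}

\emph{Step 4: the slopes.} Let $1\le k\le m$. If $\lambda_k=1$, then $|\alpha_k|\ge1/\kappa$, contrary to \eqref{alpha}. Hence both signs were rejected at $\lambda_k/\rho$. Since $f_k\le C_k$, this gives
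\[
-\frac{|\alpha_k|}\rho|\ip{F_k}{Av_k}|+\frac{\alpha_k^2}{2\rho^2}\|Av_k\|^2>-\frac{\sigma\alpha_k^2}{\kappa^2\rho^2}\|v_k\|^2 .
\]
Thus $\ip{F_k}{Av_k}=O(|\alpha_k|/\kappa^2)$, and the component of $h(F_k)$ with index $k$ modulo $p$ is $O(|\alpha_k|/\kappa^2+\|\delta_k\|)$. Every index occurs among $p$ consecutive iterations, and $h$ is Lipschitz by \eqref{lin}. Therefore
\[
\|h(F_k)\|=O\Bigl(\sum_{j=k-p+1}^k\bigl(|\alpha_j|/\kappa^2+\|\delta_j\|\bigr)\Bigr)\qquad(p\le k\le m).
\]
For the remaining $k$ we use $h(F_k)=O(1)$. By \eqref{corr}, \eqref{alpha} and \eqref{delta}, the vectors $c_k=c(F_k)$ satisfy
\begin{equation}\label{csum}
\|c_k\|=O(1),\qquad \sum_{k=1}^m\|c_k\|^2=O(\kappa^{-2}).
\end{equation}

\emph{Step 5: cancellation.} Put $Z_k=Z(F_k)$ and $\hat F_k=F_k-AZ_kc_k\in U$. For $1\le k<m$ let
\[
a_k=\alpha_ke_k+c_{k+1}-c_k\in\R^p,\qquad q_k=\alpha_k\delta_k+(Z_{k+1}-Z_k)c_{k+1}\in\R^n,
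\]
where the index of $e_k$ is taken modulo $p$. Then
\begin{equation}\label{tel}
\alpha_kv_k+Z_{k+1}c_{k+1}-Z_kc_k=Z_ka_k+q_k,\qquad \hat F_{k+1}-\hat F_k=-A(Z_ka_k+q_k).
\end{equation}
By \eqref{zj}, $\|q_k\|_\kappa=O\bigl(|\alpha_k|(\|\delta_k\|_\kappa+\|c_{k+1}\|)\bigr)$. The Cauchy--Schwarz inequality, with \eqref{alpha}, \eqref{delta} and \eqref{csum}, gives $\sum_{k<m}\|q_k\|_\kappa=O(1)$.

By \eqref{corr}, $h(\hat F_{k+1})=h(\hat F_k)=0$. Inserting the second identity of \eqref{tel} into \eqref{lin}, we get
\[
\Gamma a_k=O(\kappa^{1/4}\|a_k\|+\|q_k\|).
\]
Hence $\|a_k\|=O(\|q_k\|)$, and
\begin{equation}\label{bv}
\sum_{k=1}^{m-1}\|Z_ka_k+q_k\|_\kappa=O(1).
\end{equation}
Sum the first identity of \eqref{tel} and add the term $\alpha_mv_m$. This shows that $\|\sum_{k=1}^m\alpha_kv_k\|_\kappa=O(1)$. By \eqref{pair} with $r=w$, it follows that $\ip{w}{F_{m+1}-F_1}=O(\kappa)$.

\emph{Step 6: conclusion.} Since $F_1=w+O(\kappa)$ and $f_{m+1}\le f_0+\tau\le\frac12\|w\|^2+O(\kappa)$, we have
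\[
\tfrac12\|F_{m+1}-w\|^2=f_{m+1}-\tfrac12\|w\|^2-\ip{w}{F_{m+1}-w}\le O(\kappa).
\]
For small $\kappa$ this extends \eqref{ind} to $m+1$, so all the estimates hold for every $m$. By \eqref{tel} and \eqref{bv}, $\{\hat F_k\}$ converges. By \eqref{csum}, $c_k\to0$. Hence $\{F_k\}$ converges, and so does $x_k=(\kappa A)^{-1}F_k$.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $\gamma>\pi/2$, and let $p$ be an odd prime with $p\tan\frac\pi{2p}<\gamma$. Fix any $\rho,\sigma,\eta_{\max}\in(0,1)$ and any positive summable sequence $\{\tau_k\}$. There are a matrix $M$ of order $n\le p^2+p+1$ with
\[
\mu(M)>0,\qquad \nu(M)<\gamma\mu(M),
\]
a number $\ell_0>0$ and a nonempty open set $X\subset\R^n$ with the following property. For $F(x)=Mx$, every $x_0\in X$, every $\ell\in(0,\ell_0]$, every $u\ge1$ and every choice of the $\eta_k$, Algorithm 1 converges to a point $x_\infty$ with
\[
\|F(x_\infty)\|\ge0.99\,\|F(x_0)\|>0 .
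\]
\end{theorem}
\begin{proof}
Such primes exist because $p\tan\frac\pi{2p}\to\pi/2$. Take $A$ and $w$ from Lemma \ref{lem:build} and a small $\kappa$ as in Lemma \ref{lem:trap}. Put $M=\kappa A$, $\ell_0=\kappa^2$ and
\[
X=\bigcup_{R>\sqrt{\tau/\kappa}}\{x:\|Mx/R-w\|<\kappa\}.
\]
Let $x_0$ belong to the set with parameter $R$. By Remark \ref{rem:scale} and Lemma \ref{lem:trap}, the iterates converge and $F_k/R=w+O(\kappa^{1/2})$ for all $k$. This gives the stated bound when $\kappa$ is small.
\end{proof}

\begin{remark}
These problems satisfy all the assumptions of \cite{M22}, so the second alternative in \eqref{alt} cannot be deleted. The limit is not a stationary point of $f$, since $M$ is nonsingular. For small $\kappa$ we also have $\ell<\mu(M)\le\|M\|<u$, so the safeguards enclose every Rayleigh quotient and every singular value of $M$.
\end{remark}

\section{A Test Problem}
Theorem \ref{thm:neg} does not give a numerical value of $\ell_0$. We now prove a finite lower bound for the parameters used in the experiments of \cite{M22}:
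\begin{equation}\label{pub}
\rho=\tfrac12,\qquad \sigma=10^{-4},\qquad \ell=10^{-10},\qquad u=10^{10},\qquad \tau_k=2^{-k}.
\end{equation}
We allow any $\eta_k\in[0,0.998]$, which covers the choice made there. Let
\begin{equation}\label{test}
F(x)=Ax+1000\begin{pmatrix}1\\1\\1\\1\\-1\end{pmatrix},\qquad
A=\begin{pmatrix}
14&5&-11&-4&4\\
4&16&1&-15&6\\
0&-14&10&1&-3\\
-6&5&-1&5&3\\
-12&-12&1&13&54
\end{pmatrix}.
\end{equation}
The leading principal minors of $A+A^T$ are $28$, $815$, $10270$, $19100$ and $1064400$, so $F$ is strongly monotone. The matrix is trapping with $w=(1,1,1,1,1)^T$, $N_1=\{3\}$, $N_2=\{1,4\}$ and $N_3=\{2,4\}$. Indeed, $A^Tw=64e_5$, $Aw=(8,12,-6,6,44)^T$ and
\[
Aw_1=(-11,1,10,-1,1)^T,\quad Aw_2=(10,-11,1,-1,1)^T,\quad Aw_3=(1,1,-13,10,1)^T .
\]

\begin{theorem}\label{thm:test}
For problem \eqref{test} with $x_0=0$, the parameters \eqref{pub} and $\eta_k\in[0,0.998]$, Algorithm 1 satisfies $\|F(x_k)\|>0.998\,\|F(x_0)\|$ for all $k\le10^{18}$.
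\end{theorem}
\begin{proof}
By Remark \ref{rem:scale} we may take $F_0=(1,1,1,1,-1)^T$ and $\tau_k=10^{-6}2^{-k}$. Put $v_k=-\ell d_k$ and $s_k=-\alpha_kv_k$.

\emph{Iteration 0.} Since $AF_0=-64e_5$, the trial residuals are $(1,1,1,1,-1\pm64\lambda)^T$. Both signs are rejected for $\lambda\ge1/16$. The plus sign is accepted for $\lambda=1/32$, because $5\sigma/1024<\tau_0$. Hence $F_1=w$, $b_1=(\ell,\ell,\ell,\ell,64)$ and $\beta_1=0.4$. The first four components of $v_1$ equal $1+0.4\ell$, and $v_1^5=(1/64-0.4)\ell$. Thus $Av_1$ is within $10^{-8}$ of $(4,6,-3,3,-10)^T$.

\emph{Iteration 1.} With $\alpha=\lambda/\ell$, the test \eqref{ls} reads
\[
\mp64\alpha v_1^5+\bigl(\tfrac12\|Av_1\|^2+\sigma\|v_1\|^2\bigr)\alpha^2\le C_1+\tau_1-f_1 .
\]
Here $|64v_1^5|<3\cdot10^{-9}$, the coefficient of $\alpha^2$ lies in $(85,85.1)$, and the right side lies in $[5\cdot10^{-7},10^{-6}]$. Both signs are therefore rejected for $\lambda\ge2^{-46}$, and the plus sign is accepted for $\lambda=2^{-47}$. So $0<\alpha_1<7.2\cdot10^{-5}$. The quotients $(Av_1)^i/v_1^i$ give $b_2^3=\ell$, $b_2^5=u$ and $b_2^i>2$ for $i=1,2,4$. Moreover
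\[
\beta_2\le\frac{|\ip{F_2}{y_1}|}{\ip{d_1}{y_1}}\le\ell\,\frac{\alpha_1\|Av_1\|^2+64|v_1^5|}{\ip{v_1}{Av_1}}<0.002\,\ell .
\]
Since $\ell/u=\ell^2$, it follows that
\begin{equation}\label{inv}
\|F_k-w\|\le0.004,\qquad v_k>0,\qquad \|v_k-w_{k-1}\|\le0.01,\qquad v_k^5\le2\cdot10^{-20}
\end{equation}
holds for $k=2$.

\emph{Induction.} Suppose that \eqref{inv} holds for $2\le k\le m$, where $m<10^{18}$. Lemma \ref{lem:basic} gives $\sum_{k=2}^m\alpha_k^2<1.3\cdot10^7$, so $\sum_{k=2}^m|\alpha_k|<4\cdot10^{12}$. Hence
\[
|\ip{w}{F_{m+1}-w}|=64\Bigl|\sum_{k=1}^m\alpha_kv_k^5\Bigr|<6\cdot10^{-6}.
\]
As $f_0=\frac12\|w\|^2$ and $\tau=2\cdot10^{-6}$, we get $\frac12\|F_{m+1}-w\|^2\le8\cdot10^{-6}$. This is the first inequality of \eqref{inv} for $m+1$. It implies $\|y_m\|\le0.008$ and $\beta_{m+1}<0.004$.

The rows of $A$ have norm less than $59$. So $Av_m$ selects $N_m$, and its components have modulus at least $0.41$. Thus $b_{m+1}^i=\ell$ on $N_m$, $b_{m+1}^i\ge0.4$ elsewhere, and $b_{m+1}^5=u$. From $v_{m+1}=\ell B_{m+1}F_{m+1}+\beta_{m+1}v_m$ we obtain $v_{m+1}>0$ and
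\[
\|v_{m+1}-w_m\|\le0.004+10^{-9}+0.004\cdot1.43<0.01,\qquad v_{m+1}^5\le(1.004+0.008)\,10^{-20}.
\]
Therefore \eqref{inv} holds up to $k=10^{18}$, and $\|F_k\|\ge\sqrt5-0.004>0.998\sqrt5$.
\end{proof}

\section{Conclusion}
Strong monotonicity is enough for the convergence of scalar spectral residual methods, but not for the multivariate spectral HS--PRP method. For continuously differentiable problems with a bounded level set and a sufficiently small lower safeguard, the condition $\nu(J)<\gamma\mu(J)$ guarantees that the residual tends to zero in all dimensions exactly when $\gamma\le\pi/2$. Above this value the method fails on linear systems from open sets of initial points. We have not decided the borderline case $\nu(J)=\frac\pi2\mu(J)$, and we do not claim that the bound on $L/\mu$ in Corollary \ref{cor} is sharp.

\end{document}
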